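# The Strength of Low-Complexity Cuts for Split Disjunctions on the Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split disjunction $|\langle R,X\rangle|\ge1$ on the positive semidefinite cone, where $R=\operatorname{Diag}(I_p,-I_q)$, $p\ge q\ge1$ and $p\ge2$. A cut is a valid system of linear matrix inequalities, possibly with auxiliary variables, added to $X\succeq0$ before the objective is known. Its gap is the worst ratio between the convex hull bound and the bound from the cut, over positive definite objectives of condition number at most $\kappa$.

For a fixed cut with blocks of order at most $d$, we show that the best possible growth of the gap is $\kappa^{1/2}$ if $d<\min\{p,q+1\}$, and $\kappa^{1/4}$ if $\min\{p,q+1\}\le d<p+q$. Hence the single second-order cone cut of Yıldız and Kılınç-Karzan has the optimal growth rate among all second-order cone cuts, except when $p=q=2$, where two cones do better.

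We also show that $m$ three-dimensional second-order cones achieve, at best, a gap of order $1+\kappa^{1/4}\sqrt{q/\log m}$. This is tight up to a factor $O((\log\log m)^2)$ when $\log p+q\log(2\kappa)\lesssim\log m\lesssim p/\log^4p$.

## 1 Introduction

Let $p\ge q\ge1$, $n=p+q$ and $R=\operatorname{Diag}(I_p,-I_q)$. We consider the convex hull of the symmetric split disjunction on the positive semidefinite cone,

$$\mathbb H:=\operatorname{conv}\{X\in\mathbb S^n_+:\ \langle R,X\rangle\le-1\ \vee\ \langle R,X\rangle\ge1\}.$$

Our aim is to find out how much of the strength of $\mathbb H$ can be recovered by adding inexpensive conic constraints to $X\in\mathbb S^n_+$.

Yıldız and Kılınç-Karzan [19], extending their work on the second-order cone [13], described such hulls by an inequality on the eigenvalues of $X^{1/2}RX^{1/2}$. They showed that it is second-order cone representable in the elementary case $p=q=1$. For the other cases they proposed a second-order cone relaxation [19, Proposition 4.15], which for our disjunction reads

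$$\operatorname{Tr}X\ge\sqrt{1+4\|X_{12}\|_F^2}.\tag{1}$$

Here $X_{12}$ is the upper right $p\times q$ block of $X$. They gave no guarantee for (1). We ask how strong it is, and whether more cones, auxiliary variables or slightly larger blocks would do better.

In the spirit of Goemans [11], we measure a valid convex set $\mathbb C\supseteq\mathbb H$ by

$$\operatorname{gap}_\kappa(\mathbb C):=\sup_M\ \frac{\inf\{\langle M,X\rangle:X\in\mathbb H\}}{\inf\{\langle M,X\rangle:X\in\mathbb C\cap\mathbb S^n_+\}},$$

where $M$ ranges over positive definite matrices of condition number at most $\kappa$. Without a cut the bound is zero, so $1/\operatorname{gap}_\kappa$ is the fraction of the disjunctive gap that $\mathbb C$ is guaranteed to close. The linear cut $\operatorname{Tr}X\ge1$ has gap at most $\kappa^{1/2}$.

The closest earlier work concerns representations of $\mathbb S^n_+$ itself. Fawzi [8] and Averkov [3] proved that smaller blocks cannot represent this cone, and Saunderson [17] extended their argument to cones without long chains of faces. Section 3.2 adapts their use of Ramsey's theorem. For approximation in Gaussian width, Fawzi [9] and Song and Parrilo [18] proved size bounds $\exp(\Omega(n^{1/3}))$ for blocks of fixed order; see also Ghosh [10]. In our problem the constraint $X\succeq0$ comes for free, and the cut need only be accurate inside the cone. The recent bounds of Kothari and Lin [14] and Pelleriti and Pokutta [16] concern sets with no small semidefinite description, whereas $\mathbb H$ has one.

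Our first result, Theorem 3.6, determines for $p\ge2$ the best growth rate of the gap of a fixed cut with any finite number of blocks:

| Largest block order $d$ | Best growth of $\operatorname{gap}_\kappa$ |
|---|---|
| $d<\min\{p,q+1\}$ | $\kappa^{1/2}$ |
| $\min\{p,q+1\}\le d<p+q$ | $\kappa^{1/4}$ |
| $d\ge p+q$ | $1$ |

Thus no second-order cone cut improves the exponent of (1) unless $p=q=2$. Replacing the Frobenius norm in (1) by the nuclear norm gives the exponent $1/4$, and a smaller exponent requires blocks as large as those that describe $\mathbb H$ exactly.

Our second result concerns the number $m$ of three-dimensional second-order cones. When $p=q$ and $\log m=o(n/\log^4n)$, no cut improves on $\operatorname{Tr}X\ge1$ by more than a factor $1+o(1)$ (Theorem 4.4). In the range given in the abstract, we determine the best gap up to a factor $O((\log\log m)^2)$ (Corollary 4.8). Our lower bounds constrain any general method for two-term disjunctions, since such a method must handle this split.

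Section 2 relates the gap of a cut to its recession cone. Section 3 treats block order, Section 4 treats size, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and Terminology

Throughout, $p\ge2$ and $T:=\sqrt\kappa\ge1$. We split vectors as $x=(y,w)\in\mathbb R^p\times\mathbb R^q$ and partition matrices accordingly. A vector $x$ is *null* if $x^\top Rx=0$. We write $\|\cdot\|_*$ for the nuclear norm and $\mathbb Q_*$ for the dual of a cone $\mathbb Q$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A *lift of order $d$ and size $m$* of a set is a representation

$$\{X:\ \exists Z\in\mathbb K,\ (X,Z)\in\mathbb A\},\tag{2}$$

where $\mathbb A$ is an affine subspace and $\mathbb K$ is a product of at most $m$ positive semidefinite cones of order at most $d$. For cones we take $\mathbb A$ linear. The *fiber* over $X$ is the set of feasible $Z$.

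A *cut* is a set $\mathbb C\supseteq\mathbb H$ with such a lift. A Lorentz cone of dimension $N\ge3$ has a lift of order two and size $N-2$, so we call cuts of order two *second-order cone cuts*. For example, (1) has size $pq$.

### 2.2 The Hull and Its Valid Linear Inequalities

For $X\succeq0$, let $f(X):=\|X^{1/2}RX^{1/2}\|_*$. By [19, Proposition 3.2 and Lemma 4.3],

$$\begin{aligned}f(X)&=\max\{\langle R,X_+-X_-\rangle:\ X_\pm\succeq0,\ X_++X_-=X\}\\&=\inf\{\langle M,X\rangle:\ M\succeq\pm R\}.\end{aligned}\tag{3}$$

So $f$ is nonnegative, positively homogeneous and superadditive. Taking $X_\pm=\frac12(a\pm b)(a\pm b)^\top$, in either order, gives

$$f(aa^\top+bb^\top)\ge2|a^\top Rb|.\tag{4}$$

A *frame* consists of orthonormal vectors $u_1,\dots,u_q\in\mathbb R^p$ and an orthonormal basis $v_1,\dots,v_q$ of $\mathbb R^q$. Given a frame, put

$$U=\sum_iu_iv_i^\top,\qquad\zeta_i=\tfrac1{\sqrt2}(u_i,v_i),\qquad\xi_i=R\zeta_i,$$

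and let $\Pi$ project onto the orthogonal complement of all $\xi_i,\zeta_i$. Then $R=\Pi+\sum_i(\xi_i\zeta_i^\top+\zeta_i\xi_i^\top)$. For $t\in[1,\infty)^q$, define

$$M(t):=\Pi+\sum_i\big(t_i\,\xi_i\xi_i^\top+t_i^{-1}\zeta_i\zeta_i^\top\big).$$

This matrix satisfies $M(t)\succeq\pm R$ and has condition number $\max_it_i^2$. We write $M_T:=M(T,\dots,T)$. We will also use

$$0\preceq A_U:=\begin{pmatrix}I_p&-U\\-U^\top&I_q\end{pmatrix}=\Pi+2\sum_i\xi_i\xi_i^\top\preceq2M(t).\tag{5}$$

**Lemma 2.1.** *Let $X\succeq0$.*

*i. $X\in\mathbb H$ if and only if $f(X)\ge1$.*

*ii. $f(X)$ is the infimum of $\langle M(t),X\rangle$ over all frames and all $t$.*

*iii. If $M\succ0$ has condition number at most $\kappa$ and $z=\inf_{\mathbb H}\langle M,\cdot\rangle$, then*
$$zf(X)\le\langle M,X\rangle,\qquad z\operatorname{Tr}X\le T\langle M,X\rangle.$$

*Proof.* (i) Necessity follows from concavity and $f\ge|\langle R,\cdot\rangle|$. Conversely, take $X_\pm$ optimal in (3), and put $a_\pm=\pm\langle R,X_\pm\rangle$, so that $a_++a_-\ge1$. If both numbers are positive, $X$ is a convex combination of the points $(a_++a_-)X_\pm/a_\pm$, which satisfy the disjunction. Otherwise $|\langle R,X\rangle|=|a_+-a_-|\ge1$.

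(ii) Let $M\succeq\pm R$. Then $M\succ0$ because $R$ is nonsingular. The matrix $M_0=M^{1/2}|M^{-1/2}RM^{-1/2}|M^{1/2}$ satisfies $0\prec M_0\preceq M$ and $RM_0R=M_0^{-1}$. Hence $\log M_0$ anticommutes with $R$, so its diagonal blocks vanish. A singular value decomposition of its off-diagonal block shows that $M_0=M(t)$ for some frame and some $t$.

(iii) The first inequality follows from (i). Let $a$ be a unit eigenvector for the least eigenvalue $\lambda$ of $M$, and let $b=Ra$. At $Taa^\top+T^{-1}bb^\top$, the value of $f$ is at least $2$ and the objective is at most $2\lambda T$. Thus $z\le\lambda T$, which gives the second inequality. □

In particular, part (iii) shows that

$$\alpha f(X)\operatorname{Tr}X\ge1\ \text{ on }\mathbb C\cap\mathbb S^n_+\quad\Longrightarrow\quad\operatorname{gap}_\kappa(\mathbb C)\le\sqrt\alpha\,\kappa^{1/4}.\tag{6}$$

### 2.3 The Recession Cone of a Cut

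The following fact is standard; compare [12].

**Lemma 2.2.** *If a cone has a lift of order $d$ and size $m$, its dual has such a lift with compact fibers.*

*Proof.* Replace $\mathbb K$ in (2) by its smallest face containing all feasible $Z$. This only shrinks the blocks, and now some feasible $(X^\circ,Z^\circ)$ has $Z^\circ\in\operatorname{int}\mathbb K$. By conic duality, the dual cone is $\{A:\exists B\in\mathbb K,\ (A,-B)\in\mathbb A^\perp\}$. Its fibers are compact because $\langle B,Z^\circ\rangle=\langle A,X^\circ\rangle$. □

**Lemma 2.3.** *Let $\mathbb C$ be a cut of order $d$ and size $m$, and let $\mathbb Q$ be the recession cone of its closure.*

*i. $\mathbb Q\supseteq\mathbb S^n_+$, and $\mathbb Q$ has a lift of order $d$ and size $m+1$ with compact fibers.*

*ii. Suppose $Y\in\mathbb Q$, $P\succeq0$, $Y+P\succeq0$ and $f(P)>0$. Then, for every frame and every $t\in[1,T]^q$,*
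$$\operatorname{gap}_\kappa(\mathbb C)\ge\frac{f(P)}{\langle M(t),Y+P\rangle}.$$

*Proof.* (i) The inclusion follows from $\mathbb H+\mathbb S^n_+=\mathbb H\subseteq\mathbb C$. Homogenize (2) with a variable $\lambda\ge0$ and apply Lemma 2.2 twice. This gives a lift of the closed cone generated by $\mathbb C\times\{1\}$, whose section at $\lambda=0$ is $\mathbb Q$.

(ii) Since $P/f(P)\in\mathbb H$, the point $X=(Y+P)/f(P)$ lies in the closure of $\mathbb C$. For $\epsilon>0$, the point $X+\epsilon I$ lies in the interior of that closure, and hence in $\mathbb C\cap\mathbb S^n_+$. Finally, $\langle M(t),\cdot\rangle\ge1$ on $\mathbb H$. □

So an indefinite recession direction weakens a cut even when $X\succeq0$ is enforced.

## 3 Cuts with Blocks of Bounded Order

### 3.1 Cuts with Gap of Order $\kappa^{1/4}$

**Proposition 3.1.** *The inequality*
$$\operatorname{Tr}X\ge\sqrt{1+4\|X_{12}\|_*^2}\tag{7}$$
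*defines a cut of order $q+1$ with gap at most $2\kappa^{1/4}$.*

*Proof.* For $X\succeq0$ we have $\|X_{12}\|_*^2\le\operatorname{Tr}X_{11}\operatorname{Tr}X_{22}$. Hence $(\operatorname{Tr}X)^2-4\|X_{12}\|_*^2\ge\langle R,X\rangle^2$, and the convex inequality (7) is valid.

If $b_i^\top$ are the rows of $X_{12}$, then
$$2\|X_{12}\|_*=\min\Big\{\operatorname{Tr}Z+\sum_is_i:\ \begin{pmatrix}s_i&b_i^\top\\b_i&Z\end{pmatrix}\succeq0\ \text{ for all }i\Big\},$$
which gives a lift of order $q+1$.

By (5), $\operatorname{Tr}X-2\|X_{12}\|_*\le\langle A_U,X\rangle\le2\langle M(t),X\rangle$ for every frame and every $t$. So Lemma 2.1(ii) and (7) give
$$1\le(\operatorname{Tr}X-2\|X_{12}\|_*)(\operatorname{Tr}X+2\|X_{12}\|_*)\le4f(X)\operatorname{Tr}X.$$
Now apply (6). □

For $q=1$, inequalities (7) and (1) coincide. For $p=q$, the order can be lowered by one.

**Proposition 3.2.** *If $p=q\ge2$, there is a cut of order $q$ with gap at most $4\kappa^{1/4}$ for all $\kappa$.*

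*Proof.* Fix a finite set of orthogonal $q\times q$ matrices such that every orthogonal matrix is within spectral distance $1$ of one of them. For each $O$ in the set, use the orthonormal coordinates
$$a=(O^\top y-w)/\sqrt2,\qquad b=(O^\top y+w)/\sqrt2.$$
For skew-symmetric $J$, let $B_J$ be the matrix of the quadratic form $|a-Jb|^2$, and put $h_O(X)=\inf_J\langle B_J,X\rangle$. Since $x^\top Rx=2b^\top(a-Jb)$, the Cauchy–Schwarz inequality gives $\langle R,X\rangle^2\le4h_O(X)\operatorname{Tr}X$ for $X\succeq0$. Our cut imposes $4h_O(X)\operatorname{Tr}X\ge1$ for each $O$.

To represent it, consider the cone of pairs $(\sum_iA_i,-\lambda)$ with the following properties:

- $A_i$ is a positive semidefinite form in the $q$ variables $a_i$ and $b_j$, $j\ne i$;
- the coefficient of $a_i^2$ in $A_i$ is $\lambda$;
- the coefficients of $a_ib_j$ in $A_i$ and of $a_jb_i$ in $A_j$ sum to zero.

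When $\lambda=1$, Schur complements show that $\sum_iA_i\succeq B_J$ for some skew-symmetric $J$, and every $B_J$ occurs. Hence, for $X\succeq0$, the pair $(X,h)$ is in the dual cone exactly when $h\le h_O(X)$. By Lemma 2.2 this condition has a lift of order $q$. The constraint $4h\operatorname{Tr}X\ge1$ needs one more block of order two.

Given a frame, choose $O$ so that $V=O^\top U$ satisfies $\|V-I\|\le1$. Then $J=(I+V)^{-1}(V-I)$ is skew-symmetric, and
$$O^\top(y-Uw)=(I+V)(a-Jb)/\sqrt2.$$
The singular values of $I+V$ are at least $1$, so $B_J\preceq2A_U\preceq4M(t)$. The cut therefore implies $16f(X)\operatorname{Tr}X\ge1$ on $\mathbb S^n_+$, and (6) applies. □

### 3.2 Lower Bounds

Suppose a cone with a lift (2) contains $xx^\top$ for every null $x$. Let $Z(x)$ be the point of least norm in the fiber over $xx^\top$; it depends semialgebraically on $x$. Let $V_j(x)$ be the range of its $j$-th block. If $V_j(x)\subseteq\sum_lV_j(x_l)$ for all $j$, then $\sum_lZ(x_l)-\epsilon Z(x)\in\mathbb K$ for some $\epsilon>0$. The cone then contains

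$$\sum_lx_lx_l^\top-\epsilon xx^\top.\tag{8}$$

The next lemma is the Ramsey argument of [8, 3].

**Lemma 3.3.** *Let $r\ge1$. Every infinite sequence of null vectors has $r$ terms $x_1,\dots,x_r$ such that, for each $j$,*
$$\dim\sum_{l\le r}V_j(x_l)\ge r\qquad\text{or}\qquad V_j(x_r)\subseteq\sum_{l<r}V_j(x_l).$$

*Proof.* By Ramsey's theorem, pass to a subsequence on which, for all $j$ and $i\le r$, any $i$ of the spaces $V_j(x_l)$ span a space of the same dimension $\delta_j(i)$. By submodularity, the increments of $\delta_j$ are nonincreasing. Either the last increment is zero or all $r$ increments are positive. □

**Proposition 3.4.** *For every cut $\mathbb C$ of order $d<n$, there is $\gamma>0$ with $\operatorname{gap}_\kappa(\mathbb C)\ge\gamma\kappa^{1/4}$ for all $\kappa\ge1$.*

*Proof.* Let $\mathbb Q$ be as in Lemma 2.3. Its dual lies in $\mathbb S^n_+$ and has a lift of order $d$. Suppose $\mathbb Q_*$ contains $xx^\top$ for all null $x$.

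Draw independent null vectors $(y,w)$, with $y,w$ independent and uniform on their unit spheres. Since $p\ge2$, every linear hyperplane has probability zero, so almost surely any $n$ of these vectors are linearly independent. Lemma 3.3 with $r=n>d$ and (8) give $\sum_{l<n}x_lx_l^\top-\epsilon x_nx_n^\top\in\mathbb Q_*$. This matrix is not positive semidefinite, a contradiction.

Hence there are a unit null vector $\xi$ and $Y\in\mathbb Q$ with $\xi^\top Y\xi=-1$. Choose a frame with $\xi_1=\xi$, and put $a=Y\xi$. For large $\alpha>0$, the matrix
$$X_0=Y+aa^\top+\alpha(I-\xi\xi^\top)$$
is positive semidefinite, since $X_0\xi=0$. Take $P=X_0-Y+T\zeta_1\zeta_1^\top\succeq0$. As $a^\top R\zeta_1=-1$, inequality (4) gives $f(P)\ge2\sqrt T$. On the other hand,
$$\langle M(T,1,\dots,1),Y+P\rangle\le\operatorname{Tr}X_0+1.$$
Lemma 2.3(ii) completes the proof. □

For the exponent $1/2$, the vectors $x_l$ in (8) must span a subspace of null vectors, while $x$ lies outside it. We apply Ramsey's theorem inside one such subspace and then rotate the subspace.

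**Proposition 3.5.** *For every cut $\mathbb C$ of order $d<\min\{p,q+1\}$, there is $\gamma>0$ with $\operatorname{gap}_\kappa(\mathbb C)\ge\gamma\kappa^{1/2}$ for all $\kappa\ge1$.*

*Proof.* Let $r=\min\{p-1,q\}\ge d$, and define $V_j$ from the lift of $\mathbb Q$. Regard $\mathbb R^q$ as a coordinate subspace of $\mathbb R^p$. For an orthogonal $p\times p$ matrix $O$, the vector $x(O,w)=(Ow,w)$ is null. The functions
$$(O,w_1,\dots,w_r)\mapsto\dim\sum_{l\le r}V_j(x(O,w_l))\tag{9}$$
are semialgebraic and take finitely many values. They are therefore locally constant outside a set of measure zero.

Draw $O$ from Haar measure and an independent sequence of standard Gaussian vectors in $\mathbb R^q$. Almost surely, any $r$ of these vectors are linearly independent and, together with $O$, give a point of local constancy. Choose $x_l=x(O,w_l)$, $l\le r$, by Lemma 3.3.

Since $p-r+1\ge2$, there is an orthogonal $O'$ arbitrarily close to $O$ with $O'w_l=Ow_l$ for $l<r$ and $O'w_r\ne Ow_r$. Put $x=x(O',w_r)$. Then
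$$x^\top Rx_r=\langle O'w_r,Ow_r\rangle-|w_r|^2\ne0.$$

We claim that $V_j(x)\subseteq\sum_{l\le r}V_j(x_l)$ for every $j$. In the first alternative of Lemma 3.3, the sum is the whole space of the block, because $r\ge d$. In the second, local constancy of (9) shows that adding $V_j(x)$ does not enlarge $\sum_{l<r}V_j(x_l)$.

Put $X_0=\sum_lx_lx_l^\top$. By (8), $Y=X_0-\epsilon xx^\top\in\mathbb Q$. By (4), $P=X_0+\epsilon xx^\top$ has $f(P)>0$. In the frame $u_i=Oe_i$, $v_i=e_i$, every $x_l$ lies in the span of the $\zeta_i$. Hence $\langle M_T,Y+P\rangle=2\operatorname{Tr}X_0/T$, and Lemma 2.3(ii) applies. □

**Theorem 3.6.** *Let $p\ge q\ge1$ and $p\ge2$. Define*
$$\theta(d)=\begin{cases}1/2&\text{if }d<\min\{p,q+1\},\\1/4&\text{if }\min\{p,q+1\}\le d<n,\\0&\text{if }d\ge n.\end{cases}$$
*Some cut of order $d$ has gap at most $4\kappa^{\theta(d)}$ for all $\kappa\ge1$. Every cut of order $d$ has gap at least $\gamma\kappa^{\theta(d)}$ for all $\kappa\ge1$, where $\gamma>0$ depends on the cut.*

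*Proof.* The lower bounds are Propositions 3.4 and 3.5 and the trivial bound $1$. For the upper bounds, use $\operatorname{Tr}X\ge1$ with Lemma 2.1(iii) in the first case, and Proposition 3.1 or 3.2 in the second. In the third, use $\mathbb H$ itself, which has a lift of order $n$ by (3). □

**Corollary 3.7.** *For $p\ge2$, the cut (1) has the least growth exponent among all second-order cone cuts if and only if $(p,q)\ne(2,2)$.*

*Proof.* For $q=1$, its gap is at most $2\kappa^{1/4}$ by Proposition 3.1, and $\theta(2)=1/4$. For $q\ge2$, it contains $\sum_i\zeta_i\zeta_i^\top/\sqrt{q^2-q}$ and implies $\operatorname{Tr}X\ge1$. Using $M_T$, its gap lies between $T\sqrt{1-1/q}$ and $T$. In this case $\theta(2)=1/2$ unless $p=2$. □

**Example 3.8.** For $p=q=2$, inequality (7) is equivalent to the two constraints
$$\operatorname{Tr}X\ge\sqrt{1+4(x_{13}\pm x_{24})^2+4(x_{14}\mp x_{23})^2},$$
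where $x_{ij}$ are the entries of $X$. Their gap is at most $2\kappa^{1/4}$, while that of (1) is at least $\sqrt{\kappa/2}$. ♢

## 4 Second-Order Cone Cuts of Bounded Size

We now quantify how the gap depends on size. The lower bound rests on showing that the recession cone of a small cut contains a Gaussian perturbation of the identity.

### 4.1 An Almost Positive Operator

Function norms in this section refer to standard Gaussian measure. We expand $\phi\in L^2$ as $\sum_j\frac1{j!}\langle\phi_j,H_j\rangle$, where $H_j$ is the $j$-th Hermite tensor and $\phi_j$ is symmetric. Then $\|\phi\|_2^2=\sum_j|\phi_j|^2/j!$. We write $\phi_-=\max\{-\phi,0\}$.

For $t\in[0,1]$, the noise operator $\mathcal N_t$ multiplies $\phi_j$ by $t^{j/2}$. It is a contraction on $L^1$. Nelson's inequality [15] states that $\|\mathcal N_t\phi\|_{1+\beta}\le\|\phi\|_{1+t\beta}$ for $\beta\ge0$.

**Lemma 4.1.** *Let $K\ge2$. If $\|\psi\|_2\le ae^K$ and $\|\mathcal N_t\psi\|_1\le ae^{Kt}$ for all $t\in[0,1]$, then $|\psi_2|\le CaK\log^2K$.*

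*Proof.* We may take $a=1$. Let $J$ be the least positive integer with $2^J\ge6JK$. Then $J\le C\log K$ and $2^J\le12JK$. Put $\beta=1/J$ and
$$b_j=2^j\max\{0,\log\|\mathcal N_{2^{-j}}\psi\|_{1+\beta}\}.$$
The inequalities of Nelson and Hölder give
$$\|\mathcal N_{t/2}\psi\|_{1+\beta}\le\|\mathcal N_t\psi\|_{1+\beta/2}\le\|\mathcal N_t\psi\|_1^{\frac1{2+\beta}}\,\|\mathcal N_t\psi\|_{1+\beta}^{\frac{1+\beta}{2+\beta}}.$$
Thus $b_{j+1}\le K+(1+\beta)b_j$. Since $b_0\le K$, we get $b_J\le e(J+1)K\le2^J$. Another application of Nelson's inequality yields $\|\mathcal N_{\beta2^{-J}}\psi\|_2\le e$. Hence $|\psi_2|\le\sqrt2\,eJ2^J$. □

Let $W$ be an $N\times N$ matrix of independent standard Gaussians. For $\phi\in L^2(\mathbb R^N)$ and an integer $K\ge2$, define

$$\Lambda_\epsilon\phi(W):=\sum_{j=0}^K\frac{\epsilon^j}{j!}\langle\phi_{2j},H_j(W)\rangle,$$

where $\phi_{2j}$ is read as a $j$-tensor over $\mathbb R^{N\times N}$. Applied entrywise, it gives $\Lambda_\epsilon(xx^\top)=I+\epsilon(W+W^\top)$.

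Truncated kernels of this kind come from pseudo-calibration [4], and related functionals are used for extended formulations in [6, 16]. A dyadic analysis of noise with a similar logarithmic loss appears in [14].

**Lemma 4.2.** *Let $\epsilon_0=c_0/(\sqrt K\log^2K)$, where $c_0>0$ is a sufficiently small absolute constant. Then $\Lambda_\epsilon$ is an $L^2$ contraction for $0\le\epsilon\le2\epsilon_0$. If $\phi\ge0$ and $0\le\epsilon\le\epsilon_0/2$, then*
$$\|(\Lambda_\epsilon\phi)_-\|_2\le e^{-K/2}\|\phi\|_2.$$

*Proof.* The first claim follows from $\epsilon^{2j}(2j)!/j!\le(2K\epsilon^2)^j\le1$. For the second, let
$$S=\sup\big\{e^{-K\epsilon/\epsilon_0}\|(\Lambda_\epsilon\phi)_-\|_2:\ 0\le\epsilon\le2\epsilon_0,\ \phi\ge0,\ \|\phi\|_2\le1\big\}\le1.$$
It suffices to show $S\le e^{-K}$, so suppose otherwise. Terms with $\epsilon\ge\epsilon_0$ are at most $e^{-K}$. We obtain a contradiction by showing that all other terms are at most $S/2$.

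Fix an admissible $\phi$ and $0<\epsilon\le\epsilon_0$. Put $F=\Lambda_\epsilon\phi$ and $\sigma=Se^{K\epsilon/\epsilon_0}\ge e^{-K}$. For an independent standard Gaussian $\eta\in\mathbb R^N$ and $t\in[0,1]$, let
$$\phi^{t,\eta}(x)=\phi\big(\sqrt{1-t/2}\,x+\sqrt{t/2}\,\eta\big).$$
This function is nonnegative, and $\mathbf E_\eta\|\phi^{t,\eta}\|_2^2\le1$. The addition formula for Hermite tensors gives

$$\psi^t:=\Lambda_{\epsilon/(1-t/2)}\phi^{t,\eta}(W)=\sum_{i\ge0}\sum_{j\le K}\frac{(t/2)^{i/2}\epsilon^j}{i!\,j!}\langle\phi_{i+2j},H_i(\eta)\otimes H_j(W)\rangle.\tag{10}$$

As a function of $\eta$, therefore, $\psi^t=\mathcal N_t\psi^1$, and its mean is $F(W)$. Since $\epsilon/(1-t/2)\le\epsilon+t\epsilon_0$, we have
$$\mathbf E(\psi^t_-)^2\le\sigma^2e^{2Kt},\qquad\mathbf E(\psi^1)^2\le1.$$

With norms taken in $\eta$, define $a(W)\ge0$ by
$$a(W)^2=e^{-4K}\|\psi^1\|_2^2+\sum_{i=0}^Ke^{-4i}\|\psi^{i/K}_-\|_2^2.$$
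Then $\mathbf Ea^2\le3\sigma^2$. Suppose $F(W)<0$. Each $\psi^t$ then has negative mean, so with $i=\lceil Kt\rceil$,
$$\|\psi^t\|_1\le\|\psi^{i/K}\|_1\le2\|\psi^{i/K}_-\|_2\le2e^2a(W)e^{2Kt}.$$
Lemma 4.1, with $2K$ in place of $K$, gives $|(\psi^1)_2|\le Ca(W)K\log^2K$.

Let $G_j$ be the matrix obtained by contracting $\frac{\epsilon^j}{j!}\phi_{2j+2}$ with $H_j(W)$. By (10) and the definition of $F$,
$$2(\psi^1)_2=\sum_{j\le K}G_j,\qquad\nabla F=\epsilon\sum_{j<K}G_j.$$
For small $c_0$, we also have $\mathbf E|G_K|^2\le\epsilon^{2K}(2K+2)!/K!\le9K^2e^{-2K}$. Consequently,
$$\mathbf E\big[\mathbf 1_{F<0}|\nabla F|^2\big]\le C\epsilon^2\sigma^2K^2\log^4K.$$

The polynomial $F$ satisfies $\epsilon\,\partial_\epsilon F=\langle W,\nabla F\rangle-\Delta F$. Gaussian integration by parts gives
$$\frac d{d\epsilon}\mathbf EF_-^2=\frac2\epsilon\,\mathbf E\big[\mathbf 1_{F<0}|\nabla F|^2\big]\le C\epsilon_0S^2e^{2K\epsilon/\epsilon_0}K^2\log^4K.$$
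At $\epsilon=0$ we have $F=\phi_0\ge0$. Integrating yields $\mathbf EF_-^2\le Cc_0^2S^2e^{2K\epsilon/\epsilon_0}$. Choosing $Cc_0^2\le1/4$ completes the proof. □

**Proposition 4.3.** *Let $N\ge2$, and let the cone $\mathbb Q\supseteq\mathbb S^N_+$ have a lift of order two and size $m$ with compact fibers. If $\nu\ge2+\log(mN)$ and $\delta=c/(\sqrt\nu\log^2\nu)$, then*
$$\Pr\big[I+\delta(W+W^\top)\in\mathbb Q\big]\ge1-\frac1{50N}.$$

*Proof.* Let $\mathbb F$ be the fiber over $I$. Restrict each block to the span of its ranges on $\mathbb F$, and choose a point of $\mathbb F$ with maximum determinant. After a change of basis in each block, this point is the identity. First-order optimality gives $\operatorname{Tr}Z\le2m$ on $\mathbb F$.

Let $Z(x)$ be the least-norm point in the fiber over $xx^\top$. Since $|x|^2I-xx^\top\in\mathbb Q$, the matrix $Z(x)$ is dominated by an element of $|x|^2\mathbb F$. It is therefore supported on the restricted blocks, and
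$$\|\operatorname{Tr}Z(\cdot)\|_2\le L:=4mN.$$

Take $K=\lceil C\nu\rceil$ and $\epsilon=2\delta\le\epsilon_0/2$, and apply $\Lambda_\epsilon$ entrywise. By linearity, $\big(2I+\epsilon(W+W^\top),\,I+\Lambda_\epsilon Z\big)\in\mathbb A$. It remains to show that $\Lambda_\epsilon Z\succeq-I$ with the required probability.

Since $\Lambda_\epsilon$ is a contraction, $\|\Lambda_\epsilon Z\|_F\le L':=10L\sqrt N$ except with probability $1/(100N)$. In each block, take a $1/(4L')$-net of the unit vectors with at most $14L'$ points. For each net point $v$, Lemma 4.2 gives
$$\Pr\big[v^\top(\Lambda_\epsilon Z)v<-\tfrac12\big]\le4L^2e^{-K}.$$
For large $C$, these probabilities sum to at most $1/(100N)$. Outside the exceptional events, every block is at least $-I$. □

### 4.2 Lower Bounds

For a cut of size $m\ge1$, put
$$\nu:=3+\log(mn),\qquad\ell:=C_0\,\nu\log^4\nu,$$
where $C_0$ is a sufficiently large absolute constant.

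**Theorem 4.4.** *Let $\mathbb C$ be a second-order cone cut of size $m$, and let $\kappa\ge1$.*

*i. If $\ell<q$, then $\operatorname{gap}_\kappa(\mathbb C)\ge\big(1-\sqrt{\ell/q}\big)\kappa^{1/2}$.*

*ii. If $q/4\le\ell\le p/2$, then $\operatorname{gap}_\kappa(\mathbb C)\ge\frac1{10}\kappa^{1/4}\sqrt{q/\ell}$.*

*Proof.* Let $p'\in\{q,p\}$, $\beta>0$ and $s=\sqrt{p'/\ell}$. Define $E:\mathbb R^{p'+q}\to\mathbb R^n$ by $E(y,w)=(y,0,\beta w)$. We first find a $p'\times q$ matrix $U$ with orthonormal columns such that

$$Y:=E\begin{pmatrix}I&sU\\sU^\top&I\end{pmatrix}E^\top\in\mathbb Q.\tag{11}$$

Apply Proposition 4.3 to the cone $\{B:EBE^\top\in\mathbb Q\}$. Negating the diagonal blocks of $W+W^\top$ preserves its law. Averaging the two matrices shows that this cone contains
$$\begin{pmatrix}I&\sqrt2\,\delta G\\\sqrt2\,\delta G^\top&I\end{pmatrix}$$
with probability at least $1-1/(50q)$, where $G$ is a standard Gaussian $p'\times q$ matrix.

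Realize $G$ as $\sum_i\sigma_iu_iv_i^\top$, with a Haar-distributed frame independent of the singular values. Each of the $q$ cyclic shifts of the singular values preserves the law of $G$. So, with probability at least $49/50$, membership holds for all shifts, and hence for their average $(\|G\|_*/q)U$.

By the Paley–Zygmund inequality, $\|G\|_F^2\ge p'q/2$ with probability at least $1/12$. Since $\mathbf E\|G\|\le2\sqrt{p'}$, we have $\|G\|\le50\sqrt{p'}$ with probability at least $24/25$. All three events can therefore hold together, and then
$$\|G\|_*/q\ge\|G\|_F^2/(q\|G\|)\ge\sqrt{p'}/100.$$
A convex combination with the identity gives (11), provided $C_0$ is large enough. Below we use this frame, padding the $u_i$ with zeros if necessary.

(i) Take $p'=q$ and $\beta=1$, so $s>1$. Then
$$Y=\sum_i\big[(s+1)\zeta_i\zeta_i^\top-(s-1)\xi_i\xi_i^\top\big].$$
Choose $P=\sum_i[(s+1)\zeta_i\zeta_i^\top+(s-1)\xi_i\xi_i^\top]$. By (4), $f(P)\ge2q\sqrt{s^2-1}$, while $\langle M_T,Y+P\rangle=2q(s+1)/T$. Lemma 2.3(ii) bounds the gap below by
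$$T\sqrt{(s-1)/(s+1)}\ge T(1-1/s).$$

(ii) Take $p'=p$ and $\beta=s$, so $s^2\ge2$. With $\hat u_i=(u_i,0)$,
$$Y=\Pi+\sum_i\big[2s^2\zeta_i\zeta_i^\top-(s^2-1)\hat u_i\hat u_i^\top\big].$$
Choose $P=\sum_i[(s^2-1)\hat u_i\hat u_i^\top+(pT/q)\zeta_i\zeta_i^\top]$. Then $Y+P\succeq0$. Since $\hat u_i^\top R\zeta_i=1/\sqrt2$, inequality (4) gives
$$f(P)\ge\sqrt{2(s^2-1)pqT}\ge p\sqrt{qT/\ell}.$$
Finally, $\langle M_T,Y+P\rangle\le2p+2pq/\ell\le10p$. Apply Lemma 2.3(ii). □

### 4.3 A Nearly Matching Construction

We relax the two semidefinite constraints in (3) by testing their Schur complements on a short list of vectors. Related relaxations of $\mathbb S^n_+$ appear in [5, 7]. Our list comes from the four-wise independent sketch of [2].

For positive integers $r,L$, let $\mathbb Z(r,L)=\{z\in\mathbb Z^r:\|z\|_1\le(L+1)r\}$. This set has at most $2^r\binom{(L+2)r}r\le(2e(L+2))^r$ elements.

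**Lemma 4.5.** *Suppose a quadratic form $B$ on $\mathbb R\times\mathbb R^r$ is nonnegative on $\mathbb R\times\mathbb Z(r,L)$, and let $B'$ be its $r\times r$ block. Then*
$$B+\frac{\operatorname{Tr}B'}{4L^2r}\operatorname{Diag}(0,I_r)\succeq0.$$

*Proof.* By homogeneity and continuity, it suffices to test vectors $(\alpha,a)$ with $|a|^2=L^2r$. Round the coordinates of $a$ independently and without bias to adjacent integers. The result $z$ lies in $\mathbb Z(r,L)$, and each coordinate has variance at most $1/4$. The diagonal of $B'$ is nonnegative, so
$$0\le\mathbf EB(\alpha,z)\le B(\alpha,a)+\tfrac14\operatorname{Tr}B'.\qquad\square$$

**Lemma 4.6.** *For every integer $k\ge1$, there is a set $\mathbb V\subset\mathbb R^p$ of at most $p^2e^{Ck}$ vectors, including the coordinate vectors, with the following property. If $S\in\mathbb S^p$ satisfies $v^\top Sv\ge0$ for all $v\in\mathbb V$, then $S\succeq-\frac2k(\operatorname{Tr}S)I$.*

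*Proof.* By [1], there is a distribution on $O(k^2p^2)$ sign matrices $\Gamma$ of size $k\times p$ whose entries are unbiased and four-wise independent. Let $\mathbb V$ consist of the coordinate vectors and all $\Gamma^\top z$ with $z\in\mathbb Z(k,1)$.

Let $b$ be a unit vector with $\lambda:=b^\top Sb<0$. Lemma 4.5, applied to $\operatorname{Diag}(0,\Gamma S\Gamma^\top)$, gives
$$0\le(\Gamma b)^\top\Gamma S\Gamma^\top(\Gamma b)+\frac{|\Gamma b|^2}{4k}\operatorname{Tr}(\Gamma S\Gamma^\top).$$
For a row $g$ of $\Gamma$,
$$\mu:=\mathbf E\big[(g^\top b)^2g^\top Sg\big]=\operatorname{Tr}S+2\lambda-2\sum_ib_i^2S_{ii}\le\operatorname{Tr}S+2\lambda.$$
Taking expectations in the preceding inequality yields
$$0\le k(k-1)\lambda+k\mu+\tfrac14\big[(k-1)\operatorname{Tr}S+\mu\big]\le k(k+1)\lambda+\tfrac54k\operatorname{Tr}S.$$
Since $\operatorname{Tr}S\ge0$, the claim follows. □

**Theorem 4.7.** *For every integer $k\ge q$ and every $\kappa\ge1$, there is a second-order cone cut of size at most $p^2\kappa^{q/2}e^{Ck}$ whose gap is at most*
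$$2+5\kappa^{1/4}\sqrt{q/k}.$$
*For $q=1$, a single cut of size at most $p^2e^{Ck}$ achieves this bound for all $\kappa$.*

*Proof.* Let $\mathbb Y\supseteq\mathbb S^n_+$ be the cone of matrices that are positive semidefinite on $\mathbb Rv\times\mathbb R^q$ for every $v\in\mathbb V$. By (3),
$$\mathbb C=\{Y_++Y_-:\ Y_\pm\in\mathbb Y,\ \langle R,Y_+-Y_-\rangle\ge1\}$$
is a cut of order $q+1$ and size $2|\mathbb V|+1$. We first bound its gap.

If $Y\in\mathbb Y$, then $Y_{22}\succeq0$, and the coordinate vectors in $\mathbb V$ force the columns of $Y_{21}$ into its range. The Schur complement $S_Y=Y_{11}-Y_{12}Y_{22}^\dagger Y_{21}$ is nonnegative on $\mathbb V$, and $Y\succeq\operatorname{Diag}(S_Y,0)$. Hence every $X\in\mathbb C\cap\mathbb S^n_+$ can be written as $P+\operatorname{Diag}(S,0)$, where
$$P\succeq0,\qquad\operatorname{Tr}S\ge0,\qquad S\succeq-\tfrac2k(\operatorname{Tr}S)I,\qquad1\le f(P)+\operatorname{Tr}S.$$

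Fix a frame and $t$. By (5), $\operatorname{Tr}S\le\langle A_U,X\rangle\le2\langle M(t),X\rangle$. For $\tau\ge1$, obtain $M'$ from $M(t)$ by replacing each $t_i$ with $\min\{t_i,\tau\}$. Then $M'\preceq M(t)+I/\tau$, and $M'_{11}=I+D$ with $D\succeq0$ and $\operatorname{Tr}D\le q\tau/2$. Therefore
$$1\le\langle M',P\rangle+\operatorname{Tr}S=\langle M',X\rangle-\langle D,S\rangle\le\Big(1+\frac{2q\tau}k\Big)\langle M(t),X\rangle+\frac{\operatorname{Tr}X}\tau.$$
By Lemma 2.1(ii) and (iii), the gap is at most $1+2q\tau/k+T/\tau$. For $\tau=\sqrt{Tk/q}$, this equals $1+3\sqrt{qT/k}$. This settles the case $q=1$.

For general $q$, require $Y_\pm$ to be positive semidefinite only on the subspaces $\mathbb Rv\times\mathbb Rz$, with $v\in\mathbb V$ and $z\in\mathbb Z(q,\lceil T\rceil)$. This gives a second-order cone cut $\mathbb C'$ of the stated size.

Let $X=Y_++Y_-\in\mathbb C'\cap\mathbb S^n_+$. Both $(Y_\pm)_{22}$ have nonnegative trace. By Lemma 4.5, adding
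$$B=\frac{\operatorname{Tr}X_{22}}{4\kappa q}\operatorname{Diag}(0,I_q)$$
to each of $Y_\pm$ puts it in $\mathbb Y$. Thus $X+2B\in\mathbb C\cap\mathbb S^n_+$. Every admissible objective satisfies $\langle M,X+2B\rangle\le\frac32\langle M,X\rangle$, so the gap of $\mathbb C'$ is at most $\frac32$ times that of $\mathbb C$. □

**Corollary 4.8.** *Suppose $\log m\ge C(\log p+q\log(2\kappa))$ and $\ell\le p/2$. The infimum $\rho$ of the gaps of second-order cone cuts of size $m$ satisfies*
$$\max\left\{1,\ \frac{c\,\kappa^{1/4}}{(\log\log m)^2}\sqrt{\frac q{\log m}}\right\}\le\rho\le2+C\kappa^{1/4}\sqrt{\frac q{\log m}}.$$
*For $q=1$, the first hypothesis can be replaced by $\log m\ge C\log p$.*

*Proof.* In this range, $\nu=\Theta(\log m)$ and $\ell\ge q$. Apply Theorem 4.4(ii), and Theorem 4.7 with $k=\lfloor c\log m\rfloor$. □

## 5 Conclusion

For the symmetric split on the positive semidefinite cone, the best growth of the gap changes at exactly two block orders, $\min\{p,q+1\}$ and $p+q$. Apart from the case $p=q=2$, additional second-order cones can improve only the coefficient in the growth of the gap of (1). For $q=1$, reducing that coefficient by a factor $s$ requires $\log m=s^{2-o(1)}$ in the range of Corollary 4.8.

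Three questions remain open here. Our size bounds differ by a factor $(\log\log m)^2$. For $q\ge2$, they do not determine the gap between the ranges of Theorem 4.4(i) and Corollary 4.8. Finally, our constructions treat only the symmetric split, and we have not determined the exponents for other two-term disjunctions.
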